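# STEP-WISE PROJECTION PURSUIT AND THE DISCRIMINANT SUBSPACE: A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

## Summary

Yenyukov (1988) states that, for a mixture of ellipsoidally symmetric densities differing only in location, step-wise maximization of a Rényi entropy index gives a basis of the discriminant subspace. As printed, this is false, even for a bimodal mixture of two normal densities. We prove the conclusion for the whole model and the whole family of indices under one added condition: at no step does the span of the maximizers contain all the directions in which the component means coincide. If such directions exist, the condition is also necessary for the procedure to succeed however ties are broken. The proof is a symmetry argument of a few lines. For normal components we also give an explicit separation of the means that is sufficient.

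**Keywords:** projection pursuit, discriminant subspace, Rényi entropy, elliptical mixtures, cluster analysis.

## 1. Introduction

Projection pursuit (PP) (Friedman, Tukey (1974), Huber (1985), Jones, Sibson (1987)) looks for structure in a $p$-variate vector $X$ by maximizing a projection index (PI) $Q(U)$ of the projection $U'X$. Let $\mathbf S$ be the covariance matrix of $X$. The step-wise procedure chooses

$$U_i\in\arg\max_{U\in L_i\setminus\{0\}}Q(U),\qquad L_i=\{U:\ U'\mathbf SU_j=0\ \text{ for all } j<i\}.\tag{1}$$

The main result of Yenyukov (1988), his Lemma 1, concerns a mixture model and the population value of a Rényi entropy index. It asserts that $U_1,\dots,U_q$ span the discriminant subspace $\Omega$ of Rao (1965), where $q=\dim\Omega$. His proof analyses the stationarity equation and uses the claim, left to the reader, that a certain coefficient vanishes only when all projected means coincide.

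Both that claim and the lemma are false. **The printed statement therefore cannot be proved at full strength.** We prove its conclusion under a necessary and sufficient condition, without narrowing the model or the family of indices. This needs no stationarity equation and no smoothness. The same argument covers every case in which Yenyukov's coefficient is nonzero at the selected vectors.

The splitting of a vector along $\Omega$ and its complement, and the induction over the steps, are Yenyukov's. The closest relative of our argument is Theorem 4 of Tyler, Critchley, Dümbgen, Oja (1009–style invariant coordinates; see Tyler et al. (2009) and Becquart et al. (2024)). It applies the same symmetry of the model to the eigenvectors of a pair of scatter matrices, and its condition on eigenvalue multiplicities plays the role of our condition on the maximizers. For two groups, PP with moment indices is treated by Peña, Prieto (2001) and Radojičić, Nordhausen, Virta (2021). Our counterexamples rest on the known fact that the normal density does not minimize $\int f^2$ for a given variance (see Jones, Sibson (1987)). Pham, Vrins, Verleysen (2008) found related failures of Rényi entropy in source separation.

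Section 2 describes the model. Section 3 contains the corrected theorem and its complete proof. Section 4 gives a condition on the parameters of a normal mixture, and Section 5 gives the counterexamples. Only population values of the PI are considered.

## 2. The mixture model and its projections

Let $X$ have a density proportional to

$$\sum_{j=1}^k a_j\,d\big((X-M_j)'\mathbf W^{-1}(X-M_j)\big),\tag{2}$$

where

- $d$ is a positive decreasing function for which the components have finite second moments;
- $a_j>0$ are weights with sum 1;
- $M_j$ are the component means, centered so that $\sum a_jM_j=0$;
- $\mathbf W$ is the common covariance matrix of the components.

Then $\mathbf S=\mathbf W+\mathbf B$ with $\mathbf B=\sum a_jM_jM_j'$. Put $t^2(U)=U'\mathbf BU/U'\mathbf WU$ and

$$\Omega=\operatorname{span}(\mathbf W^{-1}M_1,\dots,\mathbf W^{-1}M_k),\qquad A=\{U:\ U'M_1=\dots=U'M_k=0\}.$$

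Thus $A$ consists of the directions with $t^2=0$, and $\dim A=p-q$. There is nothing to prove if $q=0$ or $q=p$, so we assume $0<q<p$.

The substitution $X\mapsto\mathbf W^{-1/2}X$, $U\mapsto\mathbf W^{1/2}U$ preserves the projections and their covariances, and carries $\Omega$ and $A$ to the corresponding subspaces of the new model. Hence we may take $\mathbf W=\mathbf I$. Then $A=\Omega^\perp$ and $\mathbf SV=V$ for $V\in A$, so $A$ is also $\mathbf S$-orthogonal to $\Omega$.

The centered components are now spherical, so they have the same marginal density $\psi$ along every unit vector. The density and variance of $U'X$ are therefore

$$f(z)=\sum_{j=1}^k\frac{a_j}{w}\,\psi\Big(\frac{z-m_j}{w}\Big),\qquad s^2=w^2+\sum_{j=1}^k a_jm_j^2,\tag{3}$$

where $m_j=U'M_j$ and $w=\|U\|$.

## 3. Step-wise maximization of the Rényi PI

For $\beta>0$ the index is

$$Q(U)=s^\beta\int f^{1+\beta}(z)\,dz.\tag{4}$$

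By (3), it is a function $G(m,w)$ of $m=(m_1,\dots,m_k)$ and $w$ alone. We assume $\int\psi^{1+\beta}<\infty$, since otherwise $Q$ is identically infinite. The index is unchanged by rescaling $U$. It is continuous for $U\ne0$, because shifts and dilations act continuously in $L^{1+\beta}$. So the maxima in (1) are attained.

A *run* is any sequence $U_1,\dots,U_q$ satisfying (1). For a given run, let $D_i$ be the linear span of all maximizers at step $i$.

**Theorem 1.** *Assume model (2) and let $\beta>0$. A run is a basis of $\Omega$ if at each step at least one of the following holds:*

*(a) $D_i$ does not contain $A$;*

*(b) $\partial G/\partial w$ exists and is nonzero at $U_i$.*

*Conversely, if every run is a basis of $\Omega$, then (a) holds at every step of every run.*

**Proof.** Suppose $U_1,\dots,U_{i-1}\in\Omega$, so that $A\subset L_i$. Write $U_i=U^++U^-$ with $U^+\in\Omega$, $U^-\in A$, and suppose $U^-\neq0$. For every nonzero $V\in A$, the vector $U^++V$ lies in $L_i$ and has the same projected means $m$ as $U_i$. Hence

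$$Q(U^++V)=G\Big(m,\sqrt{\|U^+\|^2+\|V\|^2}\Big).\tag{5}$$

If $\|V\|=\|U^-\|$, then both $U^++V$ and $U^+-V$ are maximizers, and their difference $2V$ lies in $D_i$. So $A\subset D_i$ and (a) fails. Letting $\|V\|$ vary in (5) shows that $G(m,\cdot)$ attains its maximum over $(\|U^+\|,\infty)$ at the interior point $\|U_i\|$, so (b) fails too.

Thus $U^-=0$. By induction $U_1,\dots,U_q\in\Omega$. Being nonzero and $\mathbf S$-orthogonal, they form a basis.

Conversely, each maximizer at step $i$ is the $i$-th vector of some run. If all runs lie in $\Omega$, then $D_i\subset\Omega$, which gives (a). ∎

**Remark 1.** Condition (a) holds whenever $\dim D_i<p-q$. In particular, *if $p\ge q+2$ and each maximizer is unique up to a factor, Yenyukov's conclusion is true.* For $p=q+1$, uniqueness together with $t^2(U_i)>0$ gives (a). For $p>2q$, the inclusion $D_i\subset\Omega$ forces $\dim D_i<p-q$, so this dimension count is itself necessary and sufficient for all runs to succeed.

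**Remark 2.** The component in $A$ of Yenyukov's stationarity equation reads $hU^-=0$, where $h=w^{-1}\partial G/\partial w$ in our notation. So (b) is the property that his proof takes for granted.

**Remark 3.** The argument does not use the particular form (4). It applies to any scale-invariant PI that depends only on the distribution of $U'X$ and attains the maxima in (1).

## 4. The case of normal components

For normal components, condition (b) follows from a large enough value of the PI. Put $\alpha=1+\beta$, and let $t_q>0$ be the minimum of $t^2(U)$ over nonzero $U\in\Omega$. From now on $\psi$ is the standard normal density, and the value of the PI on $A$ is

$$g=\int\psi^\alpha=(2\pi)^{-\beta/2}\alpha^{-1/2}.$$

We use the inequality of Stam (1959). For a smooth positive density $\rho$ on the line with finite variance,

$$J(\rho)\ge2\pi e\,\exp(-2H(\rho)),\qquad\text{where } J(\rho)=\int\frac{(\rho')^2}{\rho},\quad H(\rho)=-\int\rho\log\rho.\tag{6}$$

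Bounding the growth of Rényi entropy under normal smoothing by an inequality of this type is a known method. See Wu, Yu (2025) for sharp inequalities. We do not seek the best constant.

**Theorem 2.** *Let the components of (2) be normal and let $\beta>0$. A run is a basis of $\Omega$ if*

$$Q(U_i)^{2/\beta}>\frac{\alpha}{2\pi e},\qquad i=1,\dots,q.\tag{7}$$

*Every run satisfies (7) if*

$$(1+t_q)\Big(\sum_j a_j^\alpha\Big)^{2/\beta}>\frac{\alpha^{1+1/\beta}}{e},\tag{8}$$

*and in particular if $1+t_q\ge(1+\beta)k^2$.*

**Proof.** Fix $m$ and put $v=w^2$, $F=\int f^\alpha$, $\rho=f^\alpha/F$. The density $f$ has normal tails, and $f'/f$ and $f''/f$ grow at most polynomially, locally uniformly in $v$. So we may differentiate under the integral and integrate by parts. Since $\partial f/\partial v=f''/2$,

$$\frac{\partial F}{\partial v}=-\frac{\alpha\beta}{2}\int f^{\beta-1}(f')^2=-\frac{\beta}{2\alpha}F\,J(\rho).$$

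As $\int\rho f^{-\beta}=1/F$, Jensen's inequality gives

$$H(\rho)=\log F+\frac{\alpha}{\beta}\int\rho\log f^{-\beta}\le-\frac1\beta\log F.$$

By (6), $J(\rho)\ge2\pi eF^{2/\beta}=2\pi e\,G^{2/\beta}/s^2$. Therefore

$$\frac{\partial\log G}{\partial v}=\frac{\beta}{2s^2}-\frac{\beta}{2\alpha}J(\rho)\le\frac{\beta}{2s^2}\Big(1-\frac{2\pi e}{\alpha}G^{2/\beta}\Big).$$

Under (7) this is negative at each $U_i$. So (b) holds and Theorem 1 applies.

Next, $L_i$ has codimension $i-1<q$, so it contains a nonzero $U\in\Omega$. Apply the inequality $(\sum x_j)^\alpha\ge\sum x_j^\alpha$, valid for $x_j\ge0$, to (3). This gives

$$Q(U_i)\ge Q(U)\ge g\,(s/w)^\beta\sum_j a_j^\alpha\ge g\,(1+t_q)^{\beta/2}\sum_j a_j^\alpha.$$

Thus (8) implies (7). The last assertion follows from $\sum a_j^\alpha\ge k^{-\beta}$ and $\alpha^{1/\beta}<e$. ∎

## 5. Consequences of dropping the added condition

In both examples $p\ge2$, the components are normal, $\mathbf W=\mathbf I$, and the means lie on the first coordinate axis. This axis is $\Omega$, and $q=1$.

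**Example 1.** Take $\beta=1$ and two equally weighted components with means at $\pm3/2$. The mixture is bimodal. For a unit vector $U$ put $x=(U'M_1)^2\in[0,9/4]$. The identity $\int\psi(z-a)\psi(z-b)\,dz=g\,e^{-(a-b)^2/4}$ gives

$$Q(U)/g=\tfrac12\sqrt{1+x}\,(1+e^{-x}).$$

The derivative in $x$ has the sign of $e^x-1-2x$, so the function first decreases and then increases. It equals 1 at $x=0$. At $x=9/4$ it is less than $\tfrac12\cdot1.803\cdot1.106<1$. Hence $Q(U)<g$ for all $x\in(0,9/4]$.

The maximizers are therefore exactly the nonzero vectors of $A$. *Every run selects a vector orthogonal to $\Omega$*, contrary to Yenyukov's Lemma 1. For $p=2$ the maximizer is unique up to a factor, so the extra requirement for $p=q+1$ in Remark 1 cannot be omitted.

The next example shows that the failure occurs for every $\beta$, and that assuming $t^2(U_1)>0$ and $Q(U_1)>g$ does not remove it.

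**Example 2.** Fix $\beta>0$. Let $Y$ equal the first coordinate of $M_j$ with probability $a_j$, and suppose that $Y$ is symmetric. If the first coordinate of a unit vector $U$ has absolute value $r$, then $U'X$ is distributed as $rY+\xi$, with $\xi$ standard normal and independent of $Y$. Denote the PI of this projection by $R(r)$. The values $r=0$ and $r=1$ correspond to $A$ and $\Omega$.

Let $f_r$ be the density of $rY+\xi$ rescaled to variance 1, so that $R(r)=\int f_r^\alpha$. Put $\kappa=EY^4-3(EY^2)^2$. We use a cumulant expansion, as Jones, Sibson (1987) did for Shannon entropy. As $r\to0$, the characteristic function of $f_r$ at $\omega$ is $e^{-\omega^2/2}(1+\kappa r^4\omega^4/24+O(r^5))$. Hence

$$f_r(z)=\psi(z)\Big(1+\frac{\kappa r^4}{24}(z^4-6z^2+3)\Big)+O(r^5).$$

Since $\int\psi^\alpha(z)(z^4-6z^2+3)\,dz=3g\beta^2/\alpha^2$, we obtain

$$R(r)=g\Big(1+\frac{\beta^2\kappa}{8\alpha}\,r^4+O(r^5)\Big).\tag{9}$$

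To justify both steps, note that $f_r$ is a finite normal mixture whose parameters are smooth in $r$. For small $r$, the derivatives of $f_r$ and $f_r^\alpha$ in $r$ up to order five are thus bounded by a constant times $e^{-z^2/4}$, and the Taylor expansions may be integrated term by term.

First let $Y=\pm c$ with equal weights. Then $\kappa<0$ and $R(r)$ depends only on $rc$. By (9), for small $c>0$ we have $R(r)<g$ on $(0,1]$, so every maximizer lies in $A$.

Now fix such a $c$. Give weight $\varepsilon$ to each of the points $\pm\varepsilon^{-1/3}$ and weight $\tfrac12-\varepsilon$ to each of $\pm c$. As $\varepsilon\to0$, we have $EY^2\to c^2$ and $EY^4\to\infty$, and the density of $Y+\xi$ changes by $O(\varepsilon)$ in $L^\alpha$. So for small $\varepsilon$ we still have $R(1)<g$, but now $\kappa>0$.

By (9), the maximum of $R$ exceeds $g$, and so it is attained only at points with $0<r<1$. Every maximizer then has $t^2>0$ and $Q>g$, yet lies outside $\Omega$. By Theorem 1, $\partial G/\partial w=0$ at each such vector. This disproves the claim about the coefficient $h$ on which the original proof depends.

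## References

Becquart C., Archimbaud A., Ruiz-Gazen A., Prilć L., Nordhausen K. (2024) Invariant coordinate selection and Fisher discriminant subspace beyond the case of two groups. arXiv:2409.17631.

Friedman J.H., Tukey J.W. (1974) A projection pursuit algorithm for exploratory data analysis. IEEE Trans. Comput., C-23, p. 881–890.

Huber P.J. (1985) Projection pursuit. Ann. Statist., 13, p. 435–475.

Jones M.C., Sibson R. (1987) What is projection pursuit? J. Royal Stat. Soc., Ser. A, 150, p. 1–37.

Peña D., Prieto F.J. (2001) Cluster identification using projections. J. Amer. Stat. Ass., 96, p. 1433–1445.

Pham D.-T., Vrins F., Verleysen M. (2008) On the risk of using Rényi's entropy for blind source separation. IEEE Trans. Signal Process., 56, p. 4611–4620.

Radojičić U., Nordhausen K., Virta J. (2021) Large-sample properties of unsupervised estimation of the linear discriminant using projection pursuit. Electron. J. Statist., 15, p. 6677–6739.

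Rao C.R. (1965) Linear Statistical Inference and Its Applications. New York: Wiley.

Stam A.J. (1959) Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control, 2, p. 101–112.

Tyler D.E., Critchley F., Dümbgen L., Oja H. (2009) Invariant co-ordinate selection. J. Royal Stat. Soc., Ser. B, 71, p. 549–592.

Wu H., Yu L. (2025) Entropic isoperimetric and Cramér–Rao inequalities for Rényi–Fisher information. arXiv:2504.01837.

Yenyukov I.S. (1988) Detecting structures by means of projection pursuit. In "Compstat 1988". Heidelberg: Physica-Verlag.
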